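# Screen-Newton: The Optimal Number of Passes for Ill-Conditioned Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature information can remove the dependence of empirical risk minimization on the condition number, but every column of the Hessian costs a pass over the data. We determine how many passes are needed when the number $n$ of convex losses exceeds a fixed polynomial in the dimension $d$. For condition number $\kappa$, the answer is $\min\{1+\sqrt{\kappa/n},\sqrt d\}$, up to logarithmic factors. The new upper bound uses only values and subgradients of individual losses, and requires neither smoothness nor a low-rank Hessian. It takes its curvature from a convex body defined by a small sample of the losses, and uses random probes to find the few losses that this body misses. The matching lower bound holds for every randomized algorithm, even one that receives full Hessians and all higher derivatives.

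## 1 Introduction

Training a convex model on $n$ samples amounts to solving

$$\min_{w\in\mathbb R^d} f(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where each loss $f_i$ is convex. A *query* $(i,w)$ returns $f_i(w)$ and a subgradient $g_i(w)$, and a *pass* is $n$ queries. We write $\tilde O$ and $\tilde\Theta$ to omit logarithmic factors.

For smooth and strongly convex problems with condition number $\kappa$, accelerated versions of the stochastic variance-reduced gradient method (SVRG) take $\tilde O(1+\sqrt{\kappa/n})$ passes [2, 13, 14]. This is optimal in high dimension [26]. However, the hard instances have a dimension that grows with $n$, so they do not address the common case $n\gg d$.

Newton-type methods aim to remove $\kappa$ altogether. A Hessian assembled column by column costs $d$ passes. The Nys-Newton method of Singh, Tankariya and Yamada [24] therefore evaluates $m\ll d$ columns and completes them by the Nyström formula, but its global rate still depends polynomially on $\kappa$. Later analyses of low-rank preconditioning do better when the Hessian has a decaying spectrum and varies slowly [8, 10]. For arbitrary convex losses, the standard bound with logarithmic dependence on conditioning remains the $\tilde O(d)$ passes of cutting-plane methods [21].

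This leaves open the question that motivates partial Hessians: can far fewer than $d$ passes overcome arbitrary ill-conditioning, and how few? We show that, for $n\ge\mathrm{poly}(d)$, the optimal number of queries is

$$\tilde\Theta\Big(\min\big\{n+\sqrt{n\kappa},\ n\sqrt d\big\}\Big).$$

**Contribution:**

- We give an algorithm that minimizes any average of Lipschitz convex functions with $\tilde O(n\sqrt d+\mathrm{poly}(d))$ queries. Its dependence on the accuracy is polylogarithmic (Theorem 1).
- We prove a matching lower bound for randomized algorithms with any local oracle. It covers Nyström, sketched, quasi-Newton and exact Newton methods (Theorem 2).
- We deduce the complexity of (1) for every condition number, with a transition at $\kappa\approx nd$ (Theorem 3).

The additive polynomial has a large degree, and we do not determine the complexity when $n$ is below it.

## 2 Proposed method

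Throughout, $n,d\ge2$ and $0<\varepsilon\le1/2$. The Euclidean norm is $|\cdot|$, and $B$ is the unit ball. In this section we minimize $f$ over $B$, with $|g_i(w)|\le1$. Let $g=\frac1n\sum_i g_i$, and fix a minimizer $w_*$.

The method halves an error bound $\Delta$ in each epoch. An epoch builds a convex body on which most losses are nearly affine, and then follows the central path of that body.

### 2.1 The sampled wall

**Definition 1 (Certificate).** A certificate is a finite list of points $x_k\in B$ with weights $\alpha_k\ge0$ summing to one. Its center and residual are

$$z=\sum_k\alpha_kx_k,\qquad \mathrm{res}=\sum_k\alpha_k\langle g(x_k),x_k-w_*\rangle .$$

A certificate gives each loss an affine minorant and a remainder,

$$\ell_i(w)=\sum_k\alpha_k\big[f_i(x_k)+\langle g_i(x_k),w-x_k\rangle\big],\qquad D_i=f_i-\ell_i .$$

Each $D_i$ is nonnegative, convex and 2-Lipschitz. Since $\mathrm{res}=\sum_k\alpha_kf(x_k)-\frac1n\sum_i\ell_i(w_*)$, we have

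$$f(z)-f(w_*)\le\mathrm{res},\qquad \frac1n\sum_iD_i(w_*)\le\mathrm{res}.\tag{2}$$

An epoch starts from a certificate with $\mathrm{res}\le\Delta$. It draws a list $S$ of $s$ independent uniform indices and, for a threshold $b$, defines the *wall*

$$W=\{w\in B:\ D_i(w)\le2b\text{ for all }i\in S\}.\tag{3}$$

The functions $D_i$ and the set $W$ stay fixed during the epoch. The algorithm computes $\ell_i$ only for $i\in S$.

### 2.2 Curvature from the wall

For $\theta\in\mathbb R^d$, let $\pi_\theta$ be the distribution on $W$ with density proportional to $e^{-\langle\theta,x\rangle}$. Denote its mean by $m_\theta$ and its covariance by $\Sigma_\theta$. The covariance plays the role of an inverse Hessian. We measure gradients and displacements, respectively, by

$$\|v\|_\theta=|\Sigma_\theta^{1/2}v|,\qquad \|x\|_\theta^*=|\Sigma_\theta^{-1/2}x| .$$

Let $c=10^{-3}$ and $r=1/20$. By sampling from $\pi_\theta$, we obtain estimates satisfying

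$$\|\tilde m-m_\theta\|^*_\theta\le c^2,\qquad (1+c)^{-2}\Sigma_\theta\preceq\tilde\Sigma\preceq(1+c)^2\Sigma_\theta .\tag{4}$$

The trust region is $\mathcal T=\{x:|\tilde\Sigma^{-1/2}(x-\tilde m)|\le r\}$.

### 2.3 Screened SVRG and the Newton step

A few losses outside $S$ may bend sharply inside $\mathcal T$, which would spoil a sampled gradient. To find them, we draw independent probes $u_1,\dots,u_q$ from $\pi_\theta$ and spend $q+1$ passes to compute

$$\mathcal I=\{i:\max_jR_i(u_j)>h\},\qquad R_i(u)=f_i(u)-f_i(\tilde m)-\langle g_i(\tilde m),u-\tilde m\rangle .\tag{5}$$

We treat these losses exactly and apply the SVRG estimator [14] to the rest:

$$\tilde g(x)=g(\tilde m)+\frac1n\sum_{i\in\mathcal I}\big(g_i(x)-g_i(\tilde m)\big)+\frac1N\sum_{j=1}^N\mathbf 1_{\{i_j\notin\mathcal I\}}\big(g_{i_j}(x)-g_{i_j}(\tilde m)\big).\tag{6}$$

The indices $i_j$ are independent and uniform, and are drawn afresh for each point $x$. Note that $|\tilde g(x)|\le3$.

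**Algorithm 1: Screen-Newton**

1. Initialize the certificate as the single point $0$, and set $\Delta=1$.
2. While $\Delta>\varepsilon$:
   1. Form $W$ from the current certificate by (3).
   2. Set $\theta=0$ and $\beta=c$. Estimate $m_0$ as in (4), and replace the certificate by the single point $\tilde m$.
   3. While $\beta<4d/\Delta$, take a *Newton step*:
      - Compute $\tilde m$, $\tilde\Sigma$ and $\mathcal I$ by (4) and (5). Set $\beta\leftarrow\zeta\beta$.
      - Make $K$ center-of-gravity cuts in $\mathcal T$. At the $k$-th center $x_k$, use the normal $G_k=\beta\tilde g(x_k)-\theta+\tilde\Sigma^{-1}(x_k-\tilde m)$.
      - Choose weights $\alpha$ minimizing $\max_{x\in\mathcal T}\sum_k\alpha_k\langle G_k,x_k-x\rangle$. The new certificate is $(x_k,\alpha_k)_k$.
      - Set $\theta\leftarrow\beta\sum_k\alpha_k\tilde g(x_k)$.
   4. Set $\Delta\leftarrow\Delta/2$.
3. Return the center of the certificate.

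We take $\zeta=1+c/\sqrt d$. There are $U=\lceil\log_2(1/\varepsilon)\rceil$ epochs, each with at most $V=\lceil\log_\zeta(4d/(c\varepsilon))\rceil$ Newton steps. The other parameters are

$$K=\Big\lceil3d\log\frac{6d}{c^2\varepsilon}\Big\rceil,\qquad \delta=\frac1{100UVK},\qquad q=\Big\lceil10\log\frac n\delta\Big\rceil,$$

$$s=\Big\lceil K\Big(d\log\big(1+\tfrac4\varepsilon\big)+\log\tfrac1\delta\Big)\Big\rceil,\qquad b=\frac{s\Delta}\delta,\qquad h=22b\sqrt K,\qquad N=\Big\lceil\frac K\delta\Big(\frac{10^4sd}{c^2\delta}\Big)^2\Big\rceil .$$

**Computational complexity:** We count queries only. There are $\tilde O(\sqrt d)$ Newton steps. Each needs $K=\tilde O(d)$ gradient estimates, but $\mathcal I$ has expected size $\tilde O(n/K)$, so the exact terms in (6) cost $\tilde O(n)$ per step. Neither $s$ nor $N$ depends on $n$ or $\Delta$.

## 3 Theoretical Analysis

All proofs are in Appendix A.

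### 3.1 Assumptions and Lemmas

We consider two settings.

**Assumption 1 (Lipschitz losses).** Each $f_i$ is convex on $B$, and the oracle returns a fixed subgradient $g_i(w)$ with $|g_i(w)|\le1$. An $\varepsilon$-solution is a point $w\in B$ with $f(w)-\min_Bf\le\varepsilon$.

**Assumption 2 (Smooth losses).** Each $f_i$ is convex on $\mathbb R^d$ with $\Lambda$-Lipschitz gradient, and $f$ is $\mu$-strongly convex. The constants are known, and $\kappa=\Lambda/\mu$. An $\varepsilon$-solution is a point $w$ with $f(w)-\min f\le\varepsilon\,(f(0)-\min f)$.

The first lemma collects known facts about $\pi_\theta$.

**Lemma 1.** Let $W\subseteq B$ be a convex body.

(a) $\|\theta\|_\theta\le\sqrt d$, and $\langle\theta,m_\theta-x\rangle\le d$ for all $x\in W$.

(b) If $t=\|v\|_\theta<1$, then

$$(1-t)^2\Sigma_\theta\preceq\Sigma_{\theta+v}\preceq(1-t)^{-2}\Sigma_\theta,\qquad \|m_{\theta+v}-m_\theta+\Sigma_\theta v\|^*_\theta\le\frac{t^2}{1-t}.$$

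(c) Every closed convex set of $\pi_\theta$-measure at least $0.9$ contains $\mathcal E_\theta=\{x:\|x-m_\theta\|^*_\theta\le1/4\}$. In particular, $\mathcal E_\theta\subseteq W$.

(d) Given a ball of radius $r_0$ inside $W$, a sample within total variation distance $\xi$ of $\pi_\theta$ can be drawn with $\mathrm{poly}\big(d,\log\frac{2+|\theta|}{r_0\xi}\big)$ membership tests. The empirical mean and covariance of $\mathrm{poly}(d/\delta)$ independent exact samples satisfy (4) with probability at least $1-\delta$.

The wall contains the solution, and at each of its points only a small fraction of the losses have a large remainder.

**Lemma 2.** Suppose an epoch starts with $\mathrm{res}\le\Delta$. With probability at least $1-2\delta$,

$$\max_{i\in S}D_i(w_*)\le b,\qquad\text{and}\qquad \#\{i:D_i(w)>4b\}\le n/K\ \text{ for every }w\in W.\tag{7}$$

In that case $w_*\in W$, and a ball of radius at least $\varepsilon/8$ inside $W$ can be found with $O(sK)$ queries.

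The next lemma shows that screening gives accurate gradients throughout the trust region.

**Lemma 3.** Suppose (4) and (7) hold. Then $\mathcal T\subseteq\mathcal E_\theta$ and $\mathbb E|\mathcal I|\le12qn/K$. Moreover, with probability at least $1-\delta$ over the probes,

$$\mathbb E\|\tilde g(x)-g(x)\|_\theta^2\le36h^2/N\qquad\text{for every }x\in\mathcal T,$$

where this expectation is over the indices in (6).

We also use the accuracy certificates of cutting-plane methods [20], in the following form.

**Lemma 4.** Run the center-of-gravity method in a ball of radius $\rho$. At the $k$-th center $x_k$, keep the halfspace $\langle G_k,x-x_k\rangle\le0$, where $G_k$ is any vector with $|G_k|\le M$. After $K\ge\max\{1,3d\log(2M\rho/\eta)\}$ cuts, there are convex weights $\alpha$ such that $\sum_k\alpha_k\langle G_k,x_k-x\rangle\le\eta$ for every $x$ in the ball.

### 3.2 Convergence analysis of Screen-Newton

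For the current certificate and the current $\beta$, define

$$\vartheta=\beta\sum_k\alpha_kg(x_k),\qquad \gamma=\beta\sum_k\alpha_k\langle g(x_k),x_k-z\rangle .$$

These quantities use exact gradients and appear only in the analysis. Call the state *centered* if

$$\|z-m_\theta\|_\theta^*\le c,\qquad \|\vartheta-\theta\|_\theta\le c,\qquad \gamma\le c^2 .$$

**Lemma 5.** (a) Suppose a Newton step starts from a centered state, (4) holds, and, with $\beta^+=\zeta\beta$,

$$\beta^+\big|\tilde\Sigma^{1/2}\big(\tilde g(x_k)-g(x_k)\big)\big|\le c^2/2\qquad\text{for all }k\le K.\tag{8}$$

Then the new state is centered.

(b) If $w_*\in W$, then a centered state has $\mathrm{res}\le2d/\beta$.

**Theorem 1.** Let Assumption 1 hold and $L=\log(nd/\varepsilon)$. With probability at least $2/3$, Algorithm 1 returns an $\varepsilon$-solution within

$$O\big(n\sqrt d\,L^3\big)+(dL)^{O(1)}$$

queries. The same bound is attainable under Assumption 2 with $L=\log(nd\kappa/\varepsilon)$.

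### 3.3 Lower bound for methods of any order

An oracle is *local* if its answer to $(i,w)$ is determined by the restriction of $f_i$ to any neighborhood of $w$. Thus one query may return the entire Hessian of $f_i$ and all higher derivatives.

For an integer $T$, let $\sigma=1/(24T)$. Let $v_1,\dots,v_T$ be uniformly random orthonormal vectors. Independently, let $J_0,\dots,J_{T-1}$ be uniformly random distinct indices. Define

$$P_t=\mathrm{conv}\big(B\cup\{Tv_1,\dots,Tv_t\}\big),\qquad A_t=P_t+B,$$

$$H_0=\{x:\langle v_1,x\rangle\ge1\},\qquad H_t=\{x:\langle v_t-v_{t+1},x\rangle\le6\sigma\}\quad(1\le t<T).$$

Set $C_{J_t}=A_T\cap H_t$, and $C_i=A_T$ for every other index. The point $\bar x=\sum_tv_t$ has norm $\sqrt T$ and lies in every $C_i$.

The halfspaces form a chain, with each link hidden in one loss. The common set $A_T$ masks a link until the preceding one is found. Its spikes $Tv_t$ are long enough for it to contain $\bar x$, but too short for a query to detect them in advance.

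**Lemma 6.** There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $n\ge\sqrt d$ and $25\le T\le c_0\sqrt{d/\log(nd)}$. Suppose a randomized algorithm makes at most $nT/20$ queries, where a query $(i,x)$ reveals $\mathrm{dist}(\cdot,C_i)$ on all of $x+\sigma B$. With probability at least $0.9$, its output $\hat x$ satisfies

$$\sum_i\mathrm{dist}(\hat x,C_i)\ge\frac13,\qquad \sum_i\mathrm{dist}(\hat x,C_i)^2\ge\frac1{8T}.$$

**Theorem 2.** Let $n\ge\sqrt d$. Consider a randomized algorithm with a local oracle that finds an $\varepsilon$-solution with probability at least $2/3$ on every instance.

(a) Under Assumption 1 with $\varepsilon\le1/(nd)$, it needs $\Omega\big(n+n\sqrt{d/\log(nd)}\big)$ queries.

(b) Under Assumption 2 with $\varepsilon\le1/d$, it needs

$$\Omega\Big(n+\min\Big\{\sqrt{n\kappa},\ n\sqrt{d/\log(nd)}\Big\}\Big)$$

queries, even if every loss is infinitely differentiable.

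### 3.4 The optimal number of passes

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $\varepsilon\le1/d$, $L=\log(nd\kappa/\varepsilon)$ and $n\ge(dL)^C$. Under Assumption 2, the least number $Q$ of queries that suffices to find an $\varepsilon$-solution with probability $2/3$ satisfies

$$\frac1{C\sqrt L}\ \le\ \frac{Q}{n\min\{1+\sqrt{\kappa/n},\ \sqrt d\}}\ \le\ CL^3 .$$

This holds for the first-order oracle and for every stronger local oracle.

For $\kappa\lesssim nd$, no use of curvature improves on accelerated SVRG by more than logarithmic factors in the worst case. Beyond that point, further ill-conditioning costs only logarithmic factors. Faster guarantees for Newton-type methods must therefore use more information, such as a bound on the variation of the Hessian.

## 4 Related work

**Newton-sketch and Nyström methods:** Sketching [23] and low-rank preconditioning [8, 10, 24] reduce the cost of a Newton step. Their guarantees involve the spectrum or regularity of the Hessian. Screen-Newton takes its metric from a convex body, so it also applies when no Hessian exists.

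**Cutting-plane and interior-point methods:** Dong et al. [9] minimize a sum with $\tilde O(\sum_id_i)$ queries when the $i$-th term depends on $d_i$ coordinates. For (1), this gives $\tilde O(nd)$. Gladin [11] adapts cutting-plane certificates to low-dimensional gradient structure. For explicitly given linear programs, $\tilde O(\sqrt d)$ streaming passes were known [16].

Our algorithm uses the entropic barrier [4, 6] and its connection with annealing [1, 15]. Keeping a nonsmooth objective inside each Newton step is the proximal path-following idea of [25]. Sampling constraints so that few others are violated goes back to Clarkson [7]. What is new here is the wall built from a certificate and the screening step, which together implement a Newton step in logarithmically many passes.

**Lower bounds:** Woodworth and Srebro [26] proved the bound $\Omega(n+\sqrt{n\kappa})$ for randomized algorithms in high dimension. Arjevani and Shamir [3] treated a restricted class of second-order methods. Our random chain follows [19, 26]. Masking it by a wall that depends on the hidden vectors is an idea of Bubeck et al. [5], who used it for a $\tilde\Omega(\sqrt d)$ bound on parallel depth. We use a different wall and distribute the links among the losses.

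## 5 Conclusion

When samples are plentiful, $\tilde\Theta(\sqrt d)$ passes are necessary and sufficient to solve arbitrarily ill-conditioned convex empirical risk minimization. First-order queries attain this bound, and higher derivatives do not improve it. It remains open whether the additive polynomial in Theorem 1 can be reduced to $\tilde O(d)$.

## A Proofs

### A.1 Proof of Lemma 1

(a) The first claim is the inequality $\mathrm{Var}_{\pi_\theta}\langle\theta,x\rangle\le d$ of [6]. The second is the inequality $\mathbb E_{\pi_\theta}\langle\theta,x\rangle\le\min_W\langle\theta,\cdot\rangle+d$ of [15].

(b) The function $\theta\mapsto\log\int_We^{-\langle\theta,x\rangle}dx$ has gradient $-m_\theta$ and Hessian $\Sigma_\theta$, and it is self-concordant [4]. The matrix inequality is the standard Hessian comparison for such functions [22]. Integrating it along the segment bounds the remainder by $t\int_0^1((1-at)^{-2}-1)\,da=t^2/(1-t)$.

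(c) A log-concave variable $Y$ with mean zero and variance one has $\Pr(Y\ge0)\ge1/e$ and density at most one [18]. Hence $\Pr(Y\ge1/4)\ge1/e-1/4>0.1$. If a closed convex set misses $y\in\mathcal E_\theta$, it misses a halfspace $\{x:\langle a,x-y\rangle\ge0\}$ with $\|a\|_\theta=1$. Taking $Y=\langle a,x-m_\theta\rangle$ shows that this halfspace has measure greater than $0.1$.

(d) The first claim is the rounding and sampling result of [17]. For the second, normalize $\pi_\theta$ to have identity covariance. Its marginals have bounded fourth moments [18], so Chebyshev's inequality applies to each entry of the empirical mean and covariance. ∎

### A.2 Proof of Lemma 2

By (2), $\mathbb E\sum_{i\in S}D_i(w_*)\le s\Delta=\delta b$. Markov's inequality gives the first part of (7) with probability at least $1-\delta$.

Take a $b/2$-net of $B$. Since $b\ge\varepsilon$, we may assume it has at most $(1+4/\varepsilon)^d$ points. Suppose a net point $y$ has more than $n/K$ indices with $D_i(y)>3b$. Then $S$ misses all of them with probability at most $e^{-s/K}$. By the choice of $s$, with probability at least $1-\delta$ this happens at no net point.

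On this event, suppose $w\in W$ has more than $n/K$ indices with $D_i(w)>4b$. Its nearest net point $y$ has $D_i(y)>3b$ for those indices, and hence for some $i\in S$. Then $D_i(w)>2b$, contradicting $w\in W$.

Finally, apply Lemma 4 on $B$ to subgradients of $\max_{i\in S}D_i$, with $\eta=b/2$. The resulting weighted average $a$ satisfies $\max_{i\in S}D_i(a)\le3b/2$. Let $r_0=\min\{b,1\}/8$. The ball with center $(1-r_0)a$ and radius $r_0$ lies in $B$ and within distance $b/4$ of $a$, so it lies in $W$. ∎

### A.3 Proof of Lemma 3

By (4), every $x\in\mathcal T$ has $\|x-m_\theta\|_\theta^*\le(1+c)r+c^2\le1/16$. Thus $\mathcal T\subseteq\mathcal E_\theta$.

We use the following consequence of the subgradient inequality. If a convex function takes values in $[0,M]$ on $\mathcal E_\theta$, and $a$ is a subgradient at an interior point $x$, then

$$\|a\|_\theta\le\frac M{1/4-\|x-m_\theta\|^*_\theta}.\tag{9}$$

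*Size of $\mathcal I$.* Let $p_i=\pi_\theta(D_i>4b)$. Integrating (7) gives $\sum_ip_i\le n/K$. Hence at most $10n/K$ indices have $p_i>0.1$.

For any other index, Lemma 1(c) gives $0\le D_i\le4b$ on $\mathcal E_\theta$. By (9), the subgradient $a_i=g_i(\tilde m)-\nabla\ell_i$ has $\|a_i\|_\theta\le17b$. Therefore

$$R_i(u)=D_i(u)-D_i(\tilde m)-\langle a_i,u-\tilde m\rangle\le D_i(u)+|\langle a_i,u-m_\theta\rangle|+17bc^2 .$$

So $R_i(u)>h$ requires either $D_i(u)>4b$ or $|\langle a_i,u-m_\theta\rangle|>17b\sqrt K$. By Chebyshev's inequality, this has probability at most $p_i+1/K$. Summing over indices and probes gives

$$\mathbb E|\mathcal I|\le10n/K+2qn/K\le12qn/K.$$

*Variance.* An index with $\pi_\theta(R_i\le h)<0.9$ stays outside $\mathcal I$ with probability at most $0.9^q\le\delta/n$. Thus, with probability at least $1-\delta$, every $i\notin\mathcal I$ has $\pi_\theta(R_i\le h)\ge0.9$.

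For those indices, Lemma 1(c) gives $0\le R_i\le h$ on $\mathcal E_\theta$. By (9), $\|g_i(x)-g_i(\tilde m)\|_\theta\le6h$ on $\mathcal T$. The estimator (6) is unbiased, and its random part averages $N$ independent vectors of norm at most $6h$. ∎

### A.4 Proof of Lemma 4

If some $G_k=0$, or if $\eta\ge2M\rho$, a single point suffices. Otherwise, suppose that no such weights exist. By the minimax theorem, some $x$ in the ball has $\langle G_k,x_k-x\rangle>\eta$ for every $k$.

Shrink the ball about $x$ by the factor $\lambda=\eta/(2M\rho)$. The resulting set survives every cut. By Grünbaum's theorem [12], each cut retains at most a fraction $1-1/e$ of the volume. Hence $\lambda^d\le(1-1/e)^K<e^{-K/3}\le\lambda^d$, a contradiction. ∎

### A.5 Proof of Lemma 5

For any certificate, convexity gives

$$\gamma\ge0,\qquad \beta f(x)\ge\beta f(z)+\langle\vartheta,x-z\rangle-\gamma\quad\text{for all }x\in B.\tag{10}$$

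(a) A superscript $+$ marks the new state. Use affine coordinates in which $\tilde m=0$ and $\tilde\Sigma$ is the identity, so that $\mathcal T$ is the ball of radius $r$. By (4), the Euclidean norms in these coordinates agree with $\|\cdot\|_\theta$ and $\|\cdot\|_\theta^*$ within a factor $1+c$.

*The local problem.* In the original coordinates, $W\subseteq B$ implies that $\Sigma_\theta$ has spectral norm at most one. Thus $\|\tilde g\|_\theta\le3$. Since $\beta^+\le8d/\Delta$, Lemma 1(a) gives $|G_k|\le30d/\varepsilon$, so Lemma 4 applies with $\eta=c^2/2$.

Replace $\tilde g$ by $g$ using (8), and use $\sum_k\alpha_k|x_k|^2\ge|z^+|^2$. We obtain

$$\gamma^++\langle\vartheta^+-\theta+z^+,\,z^+-x\rangle\le c^2\qquad\text{for all }|x|\le r.\tag{11}$$

Taking $x=z^+$ gives $\gamma^+\le c^2$.

*The step is short.* Multiply (10) for the old state at $x=z^+$ by $\zeta$, and add (10) for the new state at $x=z$. This gives

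$$\gamma^++\langle\vartheta^+,z^+-z\rangle\ge\langle\zeta\vartheta,z^+-z\rangle-\zeta\gamma .$$

We have $|z|\le(1+c)(c+c^2)\le1.01c$, so (11) applies to $x=z$. Hence

$$\langle\zeta\vartheta-\theta+z^+,\,z^+-z\rangle\le c^2+\zeta\gamma\le2.01c^2 .$$

By Lemma 1(a),

$$|\zeta\vartheta-\theta|\le(\zeta-1)|\theta|+\zeta|\vartheta-\theta|\le2.01c .$$

Therefore $t=|z^+-z|$ satisfies $t^2\le3.02ct+2.01c^2$. It follows that $t\le3.6c$ and $|z^+|\le4.7c$.

*The new state is centered.* The point $z^+$ is at distance at least $0.045$ from the boundary of $\mathcal T$. So (11) and $\gamma^+\ge0$ give $|\vartheta^+-\theta+z^+|\le23c^2$. By (8), $|\theta^+-\vartheta^+|\le c^2/2$. Thus $v=\theta^+-\theta$ satisfies

$$|z^++v|\le24c^2,\qquad \|v\|_\theta\le5c .$$

Now write

$$z^+-m_{\theta^+}=(z^+-\tilde m+\tilde\Sigma v)+(\tilde m-m_\theta)+(\Sigma_\theta-\tilde\Sigma)v-(m_{\theta^+}-m_\theta+\Sigma_\theta v).$$

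By the preceding bounds, (4) and Lemma 1(b), the four terms have $\|\cdot\|_\theta^*$-norms at most $25c^2$, $c^2$, $11c^2$ and $26c^2$. Passing from $\theta$ to $\theta^+$ increases either norm by a factor of at most $1/(1-5c)$. Hence

$$\|z^+-m_{\theta^+}\|^*_{\theta^+}\le64c^2\le c,\qquad \|\vartheta^+-\theta^+\|_{\theta^+}\le c^2\le c .$$

(b) Lemma 1(b) with $v=\vartheta-\theta$ gives $\|z-m_\vartheta\|^*_\vartheta\le3c$. Applying Lemma 1(a) at $\vartheta$,

$$\beta\cdot\mathrm{res}=\gamma+\langle\vartheta,z-m_\vartheta\rangle+\langle\vartheta,m_\vartheta-w_*\rangle\le c^2+3c\sqrt d+d\le2d .\qquad∎$$

### A.6 Proof of Theorem 1

First suppose that samples from $\pi_\theta$ are exact. Call it a *failure* if (4), (7), (8), or the variance bound of Lemma 3 does not hold when needed.

*Correctness.* Suppose there is no failure. The initial certificate has $\mathrm{res}\le1$. Each epoch begins its path in a centered state, since $\gamma=0$, $\|z-m_0\|_0^*\le c^2$ and $\|\vartheta\|_0\le\beta=c$. By Lemma 5, it ends with $\mathrm{res}\le2d/\beta\le\Delta/2$. Induction and (2) show that the output is an $\varepsilon$-solution.

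*Probability of failure.* In every Newton step, $h\beta^+\le176\,sd\sqrt K/\delta$. Given no earlier failure, Lemma 3 and Markov's inequality bound the probability that (8) fails at a given $x_k$ by

$$\frac{144(1+c)^2(h\beta^+)^2}{c^4N}\le\delta .$$

Together with Lemmas 1(d), 2 and 3, this bounds the total failure probability by $U(3+V(K+2))\delta\le0.06$.

*Queries that scale with $n$.* Screening costs $(q+1)n$ queries per step. The exact sums in (6) cost $K|\mathcal I|$, whose conditional expectation is at most $12qn$ before a failure. By Markov's inequality, with probability at least $0.9$ their total cost before any failure is at most $120qnUV$. Finally, $qUV=O(\sqrt d\,L^3)$.

*Other queries.* The numbers $K$, $1/\delta$, $s$ and $N$ are $(dL)^{O(1)}$. Forming a wall costs at most $sK$ queries, a membership test costs $s$, and the sampled sums in (6) cost $KN$ per step. We always have $|\theta|\le3\beta\le24d/\varepsilon$, and Lemma 2 supplies an inner ball. By Lemma 1(d), all required samples can be drawn with $(dL)^{O(1)}$ queries so that their total variation errors sum to at most $0.01$. Coupling them with exact samples gives an overall success probability of at least $0.83$.

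*Smooth losses.* Under Assumption 2, spend one pass at $0$ and put $R=|\nabla f(0)|/\mu\ge|w_*|$. If $R=0$, stop. Otherwise, add $\langle\nabla f(0)-\nabla f_i(0),w\rangle$ to each $f_i$. This preserves $f$ and makes every loss $2\Lambda R$-Lipschitz on $RB$. Smoothness gives $f(0)-f(w_*)\ge\mu^2R^2/(2\Lambda)$. It therefore suffices to solve the rescaled Lipschitz problem to accuracy $\varepsilon/(4\kappa^2)$. ∎

### A.7 Proof of Lemma 6

Fix the algorithm's random bits. We define a simulated run and show that it agrees with the real run with high probability.

*The simulation.* The simulation keeps a stage $t$, initially $1$. On a query $(i,x)$, it first increases $t$ by one if $t<T$ and $i=J_t$. It then answers using the set

$$C_i^t=\begin{cases}A_t\cap H_j,& i=J_j\text{ for some }j<t,\\ A_t,&\text{otherwise.}\end{cases}$$

Given the indices, the run up to this point depends only on $v_1,\dots,v_t$. Conditionally on the indices and these vectors, each $v_j$ with $j>t$ is therefore uniform on the unit sphere of their orthogonal complement.

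*The stages advance slowly.* When stage $t$ begins, $J_t$ is uniform among $n-t\ge n/2$ indices, given the run so far. Until $J_t$ is queried, the answers do not depend on it. The stage thus lasts more than $n/4$ queries with conditional probability at least $1/2$.

To reach stage $T$ within $nT/20\le n(T-1)/16$ queries, fewer than $(T-1)/4$ of the first $T-1$ stages can be this long. By the Azuma–Hoeffding inequality, this has probability at most $e^{-(T-1)/8}\le1/20$.

*The unrevealed vectors stay nearly orthogonal.* For each query, let $t$ be the stage used to answer it, and let $p$ be the projection of $x$ onto $C_i^t$. Treat $\hat x$ as one more query, with $p$ its projection onto $A_t$. Write $\nu(p)=p-\mathrm{proj}_{P_t}(p)$.

Since $p\in A_t$, we have $|\nu(p)|\le1$, and the component of $p$ orthogonal to $v_1,\dots,v_t$ has norm at most $2$. By concentration on the sphere, each of the inequalities

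$$|\langle v_j,p\rangle|\le2\sigma,\qquad |\langle v_j,\nu(p)\rangle|\le\sigma\qquad(j>t)\tag{12}$$

fails with probability at most $2e^{-d\sigma^2/4}$. There are at most $2nT^2\le nd$ such inequalities. For small enough $c_0$, they all hold with probability at least $19/20$.

*Under (12), the simulation is exact.* Let $|x'-x|\le\sigma$, and let $p'$ be the projection of $x'$ onto $C_i^t$. Projections and the map $\nu$ are 1-Lipschitz, so

$$|\langle v_j,p'\rangle|\le3\sigma,\qquad |\langle v_j,\nu(p')\rangle|\le2\sigma\qquad(j>t).$$

The first inequality puts $p'$ in every $H_j$ with $j>t$. After the stage update, either $t=T$ or $i\ne J_t$, because the indices are distinct. Hence $p'\in C_i$.

Suppose $p'$ is on the boundary of $A_t=P_t+B$. Its unique outer unit normal is then $\nu(p')$. The support function of $P_t$ in this direction is at least $1$, whereas $\langle Tv_j,\nu(p')\rangle\le2T\sigma<1$ for $j>t$. Adding the remaining spikes does not change this support value, so $\nu(p')$ is also an outer normal of $A_T$ at $p'$. If $p'$ is interior to $A_t$, its normal cone there is trivial.

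For $j<t$, the halfspace $H_j$ meets the interior of $A_t$, so normal cones add under intersection. Thus $x'-p'$ is a normal vector of $A_t$, plus a normal vector of $H_j$ if $i=J_j$ with $j<t$. By the previous paragraph, it is a normal vector of $C_i$ at $p'$. So $p'$ is the projection of $x'$ onto $C_i$, and the simulated answer is correct. The same argument shows that $\hat x$ has the same projection onto $A_t$ and $A_T$.

*The output.* With probability at least $0.9$, the runs agree, (12) holds, and the final stage is below $T$. If $\mathrm{dist}(\hat x,A_T)\ge1/4$, both claims follow from $C_i\subseteq A_T$.

Otherwise, (12) gives $\langle v_T,\hat x\rangle\le1/4+2\sigma$. The violations of the $T$ halfspaces then telescope:

$$\big(1-\langle v_1,\hat x\rangle\big)+\sum_{t=1}^{T-1}\big(\langle v_t-v_{t+1},\hat x\rangle-6\sigma\big)\ge1-\tfrac14-6T\sigma=\tfrac12 .$$

Their normals have length at most $\sqrt2$, so $\sum_t\mathrm{dist}(\hat x,C_{J_t})\ge1/\sqrt8$. This proves the first claim, and the Cauchy–Schwarz inequality gives the second. ∎

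### A.8 Proof of Theorem 2

*The term $n$.* Let all losses equal $0$ in (a), or $\frac\mu2|w|^2$ in (b). Add $\pm w_1$, with a random sign, to one random loss. An algorithm making at most $n/10$ queries misses that loss with probability at least $0.9$. Its output is then independent of the sign. With probability at least $0.45$, the output is no better than the origin, and so is not an $\varepsilon$-solution.

This also proves the theorem whenever the value of $T$ chosen below is less than $25$.

(a) Take $T=\lfloor c_0\sqrt{d/\log(nd)}\rfloor$ and

$$f_i(w)=T^{-1/2}\,\mathrm{dist}(\sqrt T\,w,C_i).$$

These losses are convex and 1-Lipschitz, and they vanish at $\bar x/\sqrt T\in B$. By Lemma 6, after $nT/20$ queries the error is at least $1/(3n\sqrt T)>1/(nd)$ with probability at least $0.9$.

(b) Let $T$ be the integer part of $\min\{c_0\sqrt{d/\log(nd)},\sqrt{(\kappa-1)/(16n)}\}$. After scaling, we may take $\mu=1/(\kappa-1)$ and $\Lambda=1+\mu$. Set

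$$f_i(w)=\tfrac12\,\mathrm{dist}(w,C_i)^2+\tfrac\mu2|w|^2 .$$

These losses satisfy Assumption 2. The origin lies in every $C_i$ except $C_{J_0}$, from which it has distance one. Therefore

$$f(0)=\frac1{2n},\qquad 0\le\min f\le f(\bar x)=\frac{\mu T}2\le\frac1{32nT}.$$

By Lemma 6, after $nT/20$ queries we have $f(\hat x)\ge1/(16nT)$ with probability at least $0.9$. The relative error is then at least $1/(16T)>1/d$.

To make the losses infinitely differentiable, convolve them with a smooth symmetric probability kernel of radius $\varsigma<\sigma$. This preserves Assumption 2 and changes values by at most $\Lambda\varsigma^2/2$. The oracle of Lemma 6 can still answer every local query. For small enough $\varsigma$, the relative error remains above $1/d$.

In both parts, averaging over the random construction yields a fixed instance on which the algorithm fails with probability greater than $1/3$. ∎

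### A.9 Proof of Theorem 3

The lower bound is Theorem 2(b). For the upper bound, choose $C$ large enough that $n\sqrt d\,L^3$ absorbs the additive term of Theorem 1.

Alternatively, under Assumption 2, the method of [13, Theorem 2] reaches expected relative error $\varepsilon/3$ with $O((n+\sqrt{n\kappa})L)$ queries. By Markov's inequality, it returns an $\varepsilon$-solution with probability at least $2/3$. Running whichever method has the smaller bound proves the claim. ∎
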